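\documentclass[10pt,letterpaper,twocolumn,conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\newcommand{\ep}{\epsilon}
\newcommand{\ept}{\tilde{\epsilon}}
\newcommand{\xt}{\tilde{x}}
\newcommand{\dl}[2]{\delta^{(#1,#2)}}
\newcommand{\od}[2]{\frac{\mathrm{d}#1}{\mathrm{d}#2}}
\newcommand{\pd}[2]{\frac{\partial #1}{\partial #2}}
\newcommand{\I}[1]{I_{\{#1\}}}
\newcommand{\T}{\mathsf{T}}
\newtheorem{theorem}{Theorem}

\title{A Short Solution of Covariance Evolution\\
for Regular LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariance evolution is the linear system of differential equations
that governs the fluctuations of the residual graph when a long LDPC
code is decoded on the binary erasure channel. Nozaki, Kasai and
Sakaniwa solved it for regular ensembles, one entry at a time, by
inductions on the residual degree. In this paper, we give a short
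proof of their theorem, starting from the same equations and initial
values. On check degrees at least two, the solution is a multinomial
covariance matrix plus a matrix of rank at most one. The system
thereby reduces to integrating a constant and a linear function.
\end{abstract}

\section{Introduction}

Low-density parity-check (LDPC) codes go back to Gallager
\cite{Gallager}. On the binary erasure channel (BEC) they can be
decoded by the \textit{peeling algorithm} (PA) of Luby et al.\
\cite{Luby}. PA works on the residual graph, which is formed by the
variable nodes not yet known and their edges. Each step picks a check
node of residual degree one and removes its neighbor. Decoding fails
if such check nodes run out before the variable nodes do.

Luby et al.\ found the mean degree profile of the residual graph.
Amraoui et al.\ \cite{Amraoui,AMRU} showed that the fluctuations
around it are asymptotically Gaussian. They derived differential
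equations for the covariances, called \textit{covariance evolution},
and used them to estimate error probabilities at finite length.

Nozaki, Kasai and Sakaniwa \cite{NKS} solved these equations for
regular ensembles. Their proof first solves for auxiliary sums of
covariances and uses three inductions on the degree. The integrals in
the induction step are evaluated by binomial expansion, with a separate
logarithmic case. They also remark that the result can be checked by
differentiation, but do not carry out that check. A later paper
\cite{NKSirr} extends the inductive method to irregular ensembles.

In this paper, we prove the theorem of \cite{NKS} without induction or
series expansion. The main observation is that the multinomial
covariance matrix absorbs the tridiagonal part of the forcing term;
see (\ref{eq:V}). Everything that remains points along the tangent of
the mean trajectory. This leaves two scalar equations, whatever the
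degrees are.

Several ingredients come from earlier work. Both \cite{NKS} and
\cite{NKSirr} recover degree one by subtraction, and their formulas
suggest the shape of our trial solution. The bidiagonal form of the
equations appears in \cite{NKSirr}, as does an equivalent of the
identity $\dot u=Mu$ below, which is used there in an integration by
parts. The comparison of peeling with independent deletion, which
motivates (\ref{eq:V}), is borrowed from the work of Janson and Luczak
on the $k$-core \cite{JL07,JL08}.

\section{Covariance Evolution \cite{Amraoui}}

This section states the equations and their initial values. They are
those of \cite{Amraoui} as quoted in \cite[Sec.~II]{NKS}, with names
given to some recurring expressions.

Consider the $(b,d)$-regular ensemble with $b,d\ge2$ and $\xi$ edges,
on the BEC with erasure probability $0<\ep\le1$. After $t$ steps of
PA, let $l_b$ be the number of residual edges, and let $r_j$ be the
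number of those attached to check nodes of residual degree $j$. Since
\begin{equation}
 l_b=r_1+\dots+r_d, \label{eq:edges}
\end{equation}
the variables $\mathcal{D}:=\{l_b,r_1,\dots,r_{d-1}\}$ describe the
state. Put $\tau:=t/\xi$, and let $y$ solve
$\mathrm{d}y/\mathrm{d}\tau=-1/(\ep y^{b-1})$ with $y=1$ at $\tau=0$.
We write
\[
 x:=\ep y^{b-1},\quad e:=xy,\quad \xt:=1-x,\quad \ept:=1-\ep .
\]
A prime denotes $\mathrm{d}/\mathrm{d}x$, $\I{\cdot}$ is an indicator,
and any quantity with index $d+1$ is zero. For $1\le j,k\le d$, let
\[
 p_j:=\binom{d-1}{j-1}x^j\xt^{d-j},\quad
 V_{jk}:=\I{j=k}\,jp_j-d\,p_jp_k .
\]
We have $\sum_j p_j=x$ and $x\xt\,p_j'=(j-dx)p_j$, so that
\begin{equation}
 \sum_{j=1}^{d}p_j'=1,\qquad
 \sum_{k=1}^{d}V_{jk}=x\xt\,p_j'. \label{eq:sums}
\end{equation}
The limiting means, divided by $\xi$, are $\bar l_b=e$,
$\bar r_1=p_1+e-x$, and $\bar r_j=p_j$ for $j\ge2$ \cite{Luby}. Let
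\begin{align*}
 u_j&:=j(\bar r_j-\bar r_{j+1}),\\
 N_{jk}&:=jk\bigl\{\I{k=j}(\bar r_j+\bar r_{j+1})\\
 &\qquad\quad-\I{k=j+1}\bar r_k-\I{j=k+1}\bar r_j\bigr\}.
\end{align*}

Covariance evolution is the following system for the symmetric array
$\dl{X}{Y}(y)$, $X,Y\in\mathcal{D}$:
\begin{align}
 \od{\dl{X}{Y}}{y}=-\frac{e}{y}\biggl[
 &\sum_{Z\in\mathcal{D}}\Bigl(
   \pd{\hat f^{(X)}}{\bar Z}\dl{Z}{Y}
  +\pd{\hat f^{(Y)}}{\bar Z}\dl{X}{Z}\Bigr)\notag\\
 &+\hat f^{(X,Y)}\biggr]. \label{eq:CE}
\end{align}
Here $\partial\hat f^{(l_b)}/\partial\bar Z=0$ and
$\hat f^{(l_b,Z)}=\hat f^{(Z,l_b)}=0$ for all $Z$, and for
$1\le j,k\le d-1$,
\begin{align*}
 \pd{\hat f^{(r_j)}}{\bar l_b}
  &=\frac{b-1}{e}\Bigl(\frac{u_j}{e}+j\I{j=d-1}\Bigr),\\
 \pd{\hat f^{(r_j)}}{\bar r_k}
  &=\frac{b-1}{e}\,j\bigl(\I{k=j+1}-\I{k=j}-\I{j=d-1}\bigr),\\
 \hat f^{(r_j,r_k)}
  &=\frac{b-1}{e}\Bigl(N_{jk}-\frac{u_ju_k}{e}\Bigr).
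\end{align*}
The \textit{initial covariances}, at $y=1$ and $x=\ep$, are
\begin{equation}
\begin{gathered}
 \dl{l_b}{l_b}=b\ep\ept,\qquad \dl{l_b}{r_j}=b\ep\ept\,p_j',\\
 \dl{r_j}{r_k}=V_{jk}+(b-1)\ep\ept\,p_j'p_k',
\end{gathered}\label{eq:init}
\end{equation}
for $1\le j,k\le d$. By (\ref{eq:sums}), the values with index $d$
are those implied by (\ref{eq:edges}) and bilinearity.

The result of \cite{Amraoui,AMRU} is that, while the decoder is
running, $\mathrm{Cov}[X,Y]/\xi$ obeys (\ref{eq:CE}) and
(\ref{eq:init}) in the limit of large block length. As in \cite{NKS},
this is the starting point, and the problem is to solve the system.

\section{Analytical Solution of Covariance Evolution}

The next theorem is the main result of \cite{NKS}. We prove it in
Section~\ref{sec:proof}.

\begin{theorem}\label{thm}\upshape
Let $b,d\ge2$ and $0<\ep\le1$. The covariance evolution (\ref{eq:CE})
with initial values (\ref{eq:init}) has exactly one solution on
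$0<y\le1$. For $j,k\in\{1,\dots,d-1\}$, it is
\begin{align}
 &\dl{l_b}{l_b}=b\ep\ept, \label{eq:ll}\\
 &\dl{l_b}{r_j}=-G_j\{\ep\ept(b-1)y^{-1}+\ept x\}+\I{j=1}b\ep\ept,
   \label{eq:lr}\\
 &\dl{r_k}{r_j}=V_{jk}+\I{k=1,j=1}(b\ep\ept-x\xt)\notag\\
 &\quad+\frac{b-1}{b}G_kG_j
   \{\ep\ept(b-1)y^{-2}-(\ep-\ept)xy^{-1}+x^2\}\notag\\
 &\quad-\bigl(\I{k=1}G_j+\I{j=1}G_k\bigr)\notag\\
 &\qquad\quad\cdot\{\ep\ept(b-1)y^{-1}-\ep x+x^2\}, \label{eq:rr}
\end{align}
where $G_j:=\I{j=1}-p_j'$, that is,
\[
 G_j=\binom{d-1}{j-1}x^{j-1}\xt^{d-j-1}(dx-j)+\I{j=1}.
\]
\end{theorem}

Thus (\ref{eq:ll})--(\ref{eq:rr}) are the limiting normalized
covariances of the residual graph wherever covariance evolution
describes PA.

\subsection{Scaling Parameter $\alpha$}

We recall how the theorem gives the known scaling parameter
\cite{Amraoui,NKS}. Let $3\le b<d$, and evaluate everything at the
threshold $\ep^*$ and the critical point $y^*>0$, where
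$\bar r_1=\partial\bar r_1/\partial y=0$. These conditions say that
\[
 y=1-\xt^{d-1}=(b-1)(d-1)x\xt^{d-2}.
\]
They give $G_1=by/(b-1)$, $p_1=x(1-y)$ and
$(d-1)p_1^2=xy\xt(1-y)/(b-1)$. Hence (\ref{eq:rr}) becomes
\[
 \dl{r_1}{r_1}=\frac{xy(1+xy-2x)}{b-1}-(d-1)p_1^2
 =\frac{xy(y-x)}{b-1}.
\]
Since $\partial\bar r_1/\partial\ep=-xy/\{\ep(b-1)\}$ there,
\[
 \alpha:=-\frac{\sqrt{\dl{r_1}{r_1}/b}}{\partial\bar r_1/\partial\ep}
 =\ep^*\sqrt{\frac{b-1}{b}\Bigl(\frac1{x^*}-\frac1{y^*}\Bigr)} .
\]

\subsection{Proof of Theorem \ref{thm}}\label{sec:proof}

\subsubsection{Proof for $\dl{l_b}{l_b}$}

The system is linear and its coefficients are continuous on
$0<y\le1$, so it has exactly one solution. For $X=Y=l_b$ the right
side of (\ref{eq:CE}) vanishes, which gives (\ref{eq:ll}).

\subsubsection{Replacing $r_1$ by $r_d$}

Put $JX:=\sum_{Z}(\partial\hat f^{(X)}/\partial\bar Z)Z$. The bracket
in (\ref{eq:CE}) is then
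$\dl{JX}{Y}+\dl{X}{JY}+\hat f^{(X,Y)}$. Extend $J$ linearly, and
$\delta$ and $\hat f^{(\cdot,\cdot)}$ bilinearly. Then (\ref{eq:CE})
holds for all linear combinations of $\mathcal{D}$, including
$r_d=l_b-\sum_{j<d}r_j$. For $j,k<d$, the listed coefficients say that
\begin{equation}
\begin{aligned}
 -\frac{e}{b-1}\,Jr_j&=j(r_j-r_{j+1})-\frac{u_j}{e}\,l_b,\\
 \frac{e}{b-1}\,\hat f^{(r_j,r_k)}&=N_{jk}-\frac{u_ju_k}{e}.
\end{aligned}\label{eq:coef}
\end{equation}
These formulas extend to $j=d$, and then by symmetry to $k=d$, because
each side sums to zero over $1\le j\le d$. On the left this follows
from $Jl_b=0$ and $\hat f^{(l_b,\cdot)}=0$. On the right it follows
from $\sum_jj(r_j-r_{j+1})=l_b$, $\sum_ju_j=e$ and $\sum_jN_{jk}=u_k$.

From now on, \emph{vectors and matrices are indexed by $2,\dots,d$}.
In this range $\bar r_j=p_j$, and $r_1$ does not occur in
(\ref{eq:coef}). Let
\[
 c_j:=\dl{l_b}{r_j},\quad C_{jk}:=\dl{r_j}{r_k},\quad
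 (Mv)_j:=j(v_j-v_{j+1}),
\]
and let a dot denote $\frac{y}{b-1}\od{}{y}=x\od{}{x}$. By
(\ref{eq:coef}) and (\ref{eq:ll}), covariance evolution contains the
closed linear system
\begin{align}
 \dot c&=Mc-b\ep\ept\,u/e, \label{eq:c}\\
 \dot C&=MC+CM^{\T}-N+(uu^{\T}-uc^{\T}-cu^{\T})/e. \label{eq:C}
\end{align}

\subsubsection{Proof for degrees at least two}

From $(d-j)\binom{d-1}{j-1}=j\binom{d-1}{j}$ we get
$xp_j'=j(p_j-p_{j+1})$. Since $M$ is constant, this gives
\begin{equation}
 \dot p=Mp=u,\qquad \dot u=Mu. \label{eq:p}
\end{equation}
Hence $pp^{\T}$ and $uu^{\T}$ both solve $\dot W=MW+WM^{\T}$.

Let $\Delta:=\mathrm{diag}(jp_j)$. The matrix
$M\Delta+\Delta M^{\T}-\dot\Delta$ is symmetric and tridiagonal. Its
$(j,j+1)$ entry is $-j(j+1)p_{j+1}$, and its $(j,j)$ entry is
\[
 2j^2p_j-j^2(p_j-p_{j+1})=j^2(p_j+p_{j+1}).
\]
So this matrix is $N$. As $V=\Delta-d\,pp^{\T}$, we obtain
\begin{equation}
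 \dot V=MV+VM^{\T}-N. \label{eq:V}
\end{equation}

By (\ref{eq:p}) and (\ref{eq:V}), the pair
\begin{equation}
 c=\phi\,u,\qquad C=V+\psi\,uu^{\T} \label{eq:form}
\end{equation}
solves (\ref{eq:c}) and (\ref{eq:C}) whenever the scalars $\phi,\psi$
satisfy $\dot\phi=-b\ep\ept/e$ and $\dot\psi=(1-2\phi)/e$. Take
$w:=1/e=1/(\ep y^b)$ as the variable. Since $\dot w=-\frac{b}{b-1}w$,
these two equations become
\[
 \od{\phi}{w}=(b-1)\ep\ept,\qquad
 \od{\psi}{w}=\frac{b-1}{b}(2\phi-1).
\]
At $y=1$ we have $w=1/\ep$ and $u=\ep p'$, so (\ref{eq:init}) has the
form (\ref{eq:form}) with $\phi=b\ept$ and $\psi=(b-1)\ept/\ep$.
Integrating from these values gives
\begin{align*}
 \phi&=(b-1)\ep\ept\,w+\ept,\\
 \psi&=\frac{b-1}{b}\bigl\{(b-1)\ep\ept\,w^2-(\ep-\ept)w+1\bigr\}.
\end{align*}
By uniqueness for the linear system (\ref{eq:c}), (\ref{eq:C}), the
pair (\ref{eq:form}) is the solution. Since $xw=y^{-1}$ and
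$u_j=-xG_j$ for $j\ge2$, this proves (\ref{eq:lr}) and (\ref{eq:rr})
for $2\le j,k\le d$.

\subsubsection{Proof for degree one}

By (\ref{eq:edges}),
\[
 \sum_{j=1}^{d}\dl{l_b}{r_j}=\dl{l_b}{l_b},\qquad
 \sum_{k=1}^{d}\dl{r_k}{r_j}=\dl{l_b}{r_j}.
\]
Together with symmetry, these relations determine the entries with an
index $1$ from those already found. It therefore suffices to show that
the right sides of (\ref{eq:ll})--(\ref{eq:rr}), read for
$1\le j,k\le d$, obey the same relations.

By (\ref{eq:sums}) we have $\sum_jG_j=0$, so the right side of
(\ref{eq:lr}) sums to $b\ep\ept$. The braces in (\ref{eq:lr}) equal
$x\phi$, and the last braces in (\ref{eq:rr}) equal $x\phi-x\xt$. By
(\ref{eq:sums}) again, the right side of (\ref{eq:rr}) sums over $k$ to
\begin{align*}
 &x\xt(\I{j=1}-G_j)+\I{j=1}(b\ep\ept-x\xt)-G_j(x\phi-x\xt)\\
 &\qquad=-G_j\,x\phi+\I{j=1}b\ep\ept .
\end{align*}
This is the right side of (\ref{eq:lr}), and the theorem is proved.
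\hfill$\square$

\section{Relationship to Independent Erasures}

This section interprets (\ref{eq:form}). It is not used in the proof.

Suppose that each edge of the original graph is kept independently
with probability $x$. The $\xi/d$ check nodes then have independent
degrees, equal to $j\ge1$ with probability $d\,p_j/j$. The degree
counts are multinomial, so in this model
\[
 \mathbb{E}[r_j]/\xi=p_j,\qquad \mathrm{Cov}[r_j,r_k]/\xi=V_{jk}.
\]
By (\ref{eq:form}), the solution of covariance evolution on degrees at
least two differs from this covariance only along $u=xp'$, the tangent
of the curve of means.

Informally, the reason is the one used in \cite{JL07,JL08}. A check
node of degree at least two is never picked by PA. It loses edges only
through uniformly random deletions, as in the independent model. The
two models differ in how far the deletion has advanced, and to first
order a fluctuation in that amount moves the profile along $u$.

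\section{Conclusion and Future Work}

We have reproved the solution of covariance evolution for regular LDPC
code ensembles by reducing the system to two scalar equations.

Irregular ensembles, solved in \cite{NKSirr}, are not treated here.
When the variable degrees are irregular, the covariances on the
variable side are no longer constant. A proof of comparable length for
that case is left for future work.

\end{document}
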